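# Pattern Recognition for Conditionally Independent Data with Rare Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In the conditional model of pattern recognition the labels form an arbitrary sequence, and each object is drawn from a distribution that depends only on its label. Ryabko showed that classical predictors are consistent in this model if the frequency of every label stays above a positive threshold. He also gave a label sequence on which the nearest neighbour predictor fails without this assumption. We determine how far the assumption can be relaxed when any predictor may be used. It cannot be dropped, and we find the exact condition on a set of label sequences under which a consistent predictor exists.

We then ask what must be assumed about the objects if nothing is assumed about the labels. For analytic families of distributions closed under conditioning and mixing, the answer is a common dominating measure, provided the labels are fixed in advance. If the labels may depend on past objects, their number matters. With Lebesgue densities, two labels admit a weakly consistent predictor but no strongly consistent one, and three labels admit neither. Finally, the tasks approximable by a countable class of decision functions can be learned without the frequency assumption exactly when the class is universal Glivenko–Cantelli.

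# 1 Introduction

In pattern recognition a predictor is shown objects together with their labels and has to guess the label of the next object. Often some labels are far less common than others. A text may use a certain symbol less and less often, and a clinic may see a certain illness at ever longer intervals. One would still like such objects to be recognised when they appear.

The conditional model of D. Ryabko [15] suits this situation. The labels may form any sequence, and an object with label $a$ is drawn afresh from an unknown distribution $P_a$. Each object has only one correct label. A predictor is consistent if its probability of error on step $n$ tends to zero.

The consistency results of [15] make one further assumption, that the frequency of each label is bounded away from zero. Section 5 of that paper asks whether this assumption is redundant. It answers with one label sequence on which the nearest neighbour predictor fails, leaving open whether a better predictor could do without the assumption. There is reason to hope so. Empirical risk minimisation over a VC class containing the true rule has small error on a label as soon as that label has been seen often enough, whatever the other labels do.

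The following example shows the difficulty. Let the objects with label 0 be uniform on a square, and let those with label 1 lie on an unknown analytic curve. Finitely many points do not determine the curve, so to recognise the next 1 a predictor must reserve a region of positive area for it. If the label 1 never returns, this region must eventually be given up. The predictor is thus forced to guess whether the label has disappeared for good.

We show that this is the only obstacle. A set of label sequences admits a predictor that is consistent for all distributions exactly when one can maintain a list of labels which eventually always contains the next label and contains no label that has disappeared. The promise that all labels occur infinitely often is therefore enough. With no promise, no predictor is consistent.

We then allow all label sequences and restrict the distributions instead, in two ways.

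First, we consider distributions with densities. The classical nonparametric predictors still fail. We construct a partitioning predictor that is strongly consistent on every individual label sequence, and we show that a dominating measure is necessary within a broad class of families. The defining conditions of [15] also allow a label to depend on earlier objects. In that generality our predictor remains weakly consistent for two labels. No predictor is strongly consistent for two labels, and none is even weakly consistent for three.

Second, we consider distributions that can be separated arbitrarily well by a given countable class of decision functions. Here a consistent predictor exists exactly when the class is universal Glivenko–Cantelli, and then empirical risk minimisation is one.

Several lines of work are related. Hanneke [9], Blanchard [2], and Dasgupta and So [5] study consistency under very general processes, measuring the time-averaged error. That criterion ignores labels of vanishing frequency, and the rules of [9, 2] make it tend to zero for all processes considered here. Hanneke also proves that no inductive rule, that is, one which stops learning after the training sample, is consistent whenever consistency is possible. Our impossibility results concern predictors that keep learning. Work on imbalanced classification gives guarantees for reweighted and thresholded rules in terms of the size of the minority sample [12, 16, 1], and Owen [13] studies logistic regression when that sample stays finite. To our knowledge, whether one nonparametric predictor can serve both regimes has not been settled before.

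Some of our tools are borrowed. Lower bounds by averaging over finely structured random distributions are in the tradition of [6] and [7, Chapter 7]. Identification in the limit is due to Gold [8], and we use the locking sequence argument of Blum and Blum [3]. Calibrating a threshold on the sample of one class is standard in Neyman–Pearson classification [17]. A gap between weak and strong consistency is known in the different problem of predicting ergodic sequences [14]. Section 4 relies on a theorem of van Handel [18].

# 2 Definitions and General Results

The object space $\mathbf X$ is a Polish space, and the label space is $\mathbf Y=\{0,\dots,K-1\}$ with $K\ge2$. A *task* is a tuple $P=(P_a)_{a\in\mathbf Y}$ of pairwise singular Borel probability distributions on $\mathbf X$. Singularity expresses that the label is a function of the object.

A process $Z_n=(X_n,Y_n)$ is *conditionally i.i.d.* with task $P$ if, for all $n$ and all Borel sets $A$,

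$$\mathbf P(X_n\in A\mid Y_n,Z_1,\dots,Z_{n-1})=P_{Y_n}(A).\tag{1}$$

This combines conditions (1) and (2) of [15]. It permits *feedback*, that is, dependence of $Y_n$ on earlier objects. The basic special case is that of an *individual* label sequence $\mathbf y\in\mathbf Y^\infty$, fixed in advance. We write $\mathbf y_n=y_1\dots y_n$.

Every process satisfying (1) can be realised as follows. For each label $a$ take a *tape* $U^a_1,U^a_2,\dots$ of i.i.d. objects with distribution $P_a$, the tapes being independent. Choose each label using the past examples and independent randomness, and give the $j$-th occurrence of $a$ the object $U^a_j$. We always use this realisation. The empirical distribution of $U^a_1,\dots,U^a_m$ is denoted by $\hat P_{a,m}$.

A *predictor* $\Gamma$ is a sequence of measurable functions of $(z_1,\dots,z_n,x)$ with values in $\mathbf Y$. For a finite word $s$ of labels, let $\Gamma_s(x)$ be its output when the training labels are $s$ and the objects are read from the tapes. Put

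$$\mathrm{err}^a_s:=P_a\{x:\Gamma_s(x)\ne a\},\qquad \mathrm{err}_n:=\mathrm{err}^{Y_{n+1}}_{Y_1\dots Y_n}.$$

Then $\mathbf E\,\mathrm{err}_n$ is the probability of a mistake on step $n+1$. The predictor is *weakly consistent* if $\mathbf E\,\mathrm{err}_n\to0$, and *strongly consistent* if $\mathrm{err}_n\to0$ almost surely.

Let $N_a(n)$ be the number of occurrences of $a$ among the first $n$ labels. The frequency assumption of [15] is that for some $\delta>0$

$$\mathbf P\big(\min_a N_a(n)\ge\delta n\big)\to1.\tag{2}$$

Without any assumption we still have

$$N_{Y_{n+1}}(n)\to\infty,\tag{3}$$

because the pair $(Y_{n+1},N_{Y_{n+1}}(n))$ takes each value at most once.

Let $\mathrm{Rec}(\mathbf y)$ be the set of labels that occur infinitely often in $\mathbf y$. A *shortlist* for a set $\mathcal S\subset\mathbf Y^\infty$ is a map $L$ from finite words to subsets of $\mathbf Y$ such that every $\mathbf y\in\mathcal S$ satisfies

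$$y_{n+1}\in L(\mathbf y_n)\subset\mathrm{Rec}(\mathbf y)\quad\text{for all sufficiently large }n.$$

**Theorem 1.** *Let $\mathbf X$ be uncountable and $\mathcal S\subset\mathbf Y^\infty$. The following are equivalent.*

*(a) Some predictor is weakly consistent for every task and every individual sequence in $\mathcal S$.*

*(b) Some predictor is strongly consistent for every process satisfying (1) whose label sequence lies in $\mathcal S$ almost surely.*

*(c) $\mathcal S$ has a shortlist.*

The results of this section are proved in Appendix A.

For example, $L\equiv\mathbf Y$ is a shortlist for the sequences in which all labels occur infinitely often. This covers every process satisfying (2). Labels may also be allowed to disappear, if those that do not are known to satisfy $N_a(n)\ge g(n)$ eventually, for a given function $g\to\infty$. One then takes $L=\{a:N_a(n)\ge g(n)\}$.

**Corollary 1.** *(a) The set $\mathbf Y^\infty$ has no shortlist. Hence, for uncountable $\mathbf X$, no predictor is weakly consistent for all tasks and all individual sequences.*

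*(b) For $K=2$, a set $\mathcal S$ has a shortlist if and only if $\mathrm{Rec}$ can be identified in the limit on $\mathcal S$. This means that some map $I$ satisfies $I(\mathbf y_n)=\mathrm{Rec}(\mathbf y)$ for every $\mathbf y\in\mathcal S$ and all large $n$.*

We now allow all label sequences and require each $P_a$ to belong to a known family $\mathcal P$. Call $\mathcal P$ *saturated* if it has three properties:

- it is an analytic set in the weak topology (Borel sets are analytic);
- it contains $Q(\cdot\mid A)$ whenever $Q\in\mathcal P$ and $Q(A)>0$;
- it contains every mixture $\int Q_t\,d\pi(t)$ of a Borel family of its members.

Examples are the family of all distributions, of all nonatomic distributions, of all distributions with a Lebesgue density, and of all distributions on a given countable set. A family is *discrete* if one countable set carries all its members. It is *dominated* if all its members have densities with respect to one probability measure.

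**Theorem 2.** *Let $\mathcal P$ be saturated. The table gives the best form of consistency that a single predictor can achieve for all tasks with distributions in $\mathcal P$.*

| Family $\mathcal P$ | All individual sequences | All processes (1), $K=2$ | All processes (1), $K\ge3$ |
|---|---|---|---|
| discrete | strong | strong | strong |
| dominated, not discrete | strong | weak, but not strong | not even weak |
| not dominated | not even weak | not even weak | not even weak |

The middle row is the subject of the next section.

# 3 Application to nonparametric predictors

Let $\mathcal D$ be the set of mutually singular pairs $(P_0,P_1)$ of distributions on $[0,1)$ with Lebesgue densities. It is complete in the total variation metric. A statement holds for a *generic* pair if it holds on a countable intersection of dense open subsets of $\mathcal D$. Such pairs exist by Baire's theorem.

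We begin with the two predictors treated in [15]. The nearest neighbour predictor copies the label of the closest training object. A partitioning predictor takes a majority vote in the cell of the test object, with a partition that depends only on $n$. As in [15], we assume that for i.i.d. objects the number of examples in that cell tends to infinity in probability.

We also consider *Bayes consistent* predictors. These are the predictors whose expected error tends to the Bayes error for every i.i.d. distribution of examples, noisy labels included.

**Theorem 3.** *Let $K=2$ and $\mathbf X=[0,1)$.*

*(a) Let $\Gamma$ be the nearest neighbour predictor or a partitioning predictor. Let $\mathbf y$ be any individual sequence that contains both labels infinitely often and violates (2). Then $\limsup_n\mathbf E\,\mathrm{err}_n=1$ for a generic pair in $\mathcal D$.*

*(b) Let $\Gamma$ be any Bayes consistent predictor. For a generic pair in $\mathcal D$ there is an individual sequence, containing both labels infinitely often, on which $\limsup_n\mathbf E\,\mathrm{err}_n=1$.*

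The results of this section are proved in Appendix B.

Thus Theorems 2 and 3 of [15] cannot be extended to a single further individual sequence in which both labels recur. A different predictor can do much better.

Fix finite Borel partitions $\mathcal A_1,\mathcal A_2,\dots$ of $\mathbf X$, each refining the previous one, which generate the Borel sets and satisfy $|\mathcal A_k|\le k$. For instance, let $\mathcal A_k$ be generated by the first $\lfloor\log_2k\rfloor$ sets of a countable base. Write $A_k(x)$ for the cell containing $x$, and put $k(N):=\lfloor N^{1/10}\rfloor$. Given a probability measure $\mu$, define the histogram

$$h_{b,N}(x):=\frac{\hat P_{b,N}(A_{k(N)}(x))}{\mu(A_{k(N)}(x))},$$

with value 0 on $\mu$-null cells.

The predictor $\Gamma^\mu$ holds a contest between every two labels. Name them $a,b$ so that $m:=N_a(n)\le N:=N_b(n)$, breaking ties in a fixed way. If $m=0$, then $b$ wins. Otherwise put

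$$\tau^{ab}_{m,N}:=\min\big\{t\ge0:\hat P_{a,m}(h_{b,N}>t)\le t\big\},$$

and let $a$ win at $x$ if and only if $h_{b,N}(x)\le\tau^{ab}_{m,N}$. The output is the label that wins all its contests, or 0 if there is none. In each contest, therefore, a density is estimated only for the more frequent label. The examples of the rarer label serve only to set a threshold.

**Theorem 4.** *Suppose that every $P_a$ has a density with respect to $\mu$. Then $\Gamma^\mu$ is strongly consistent on every individual sequence. If $K=2$, it is also weakly consistent for every process satisfying (1).*

The second assertion cannot be strengthened for any predictor. To state this, let $\mathbf X=[0,K-1)$. Regard a pair in $\mathcal D$ as a task by taking $P_a$ uniform on $[a-1,a)$ for $a\ge2$.

**Theorem 5.** *Let $\Gamma$ be weakly consistent for all tasks in $\mathcal D$ and all individual sequences. For a generic task in $\mathcal D$ there is a process satisfying (1) for which, almost surely, all labels occur infinitely often and $\Gamma$ misclassifies all but finitely many objects with label 1. Moreover,*

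*(a) if $K=2$, then $\limsup_n\mathrm{err}_n=1$ almost surely;*

*(b) if $K\ge3$, then $\limsup_n\mathbf E\,\mathrm{err}_n=1$.*

The reason for the difference is as follows. With feedback, the label 1 can be held back until the predictor is in a bad state. With two labels the time at which this happens can be so spread out that no fixed step is affected. A third label lets the process keep the predictor in the bad state until a time fixed in advance.

# 4 Application to Empirical Risk Minimisation

Let $K=2$, and let $\mathcal C$ be a countable class of Borel decision functions $\varphi:\mathbf X\to\{0,1\}$. A task is *approximable* by $\mathcal C$ if

$$\inf_{\varphi\in\mathcal C}\big[P_0(\varphi=1)+P_1(\varphi=0)\big]=0.$$

This is the case of zero approximation error in Theorem 4 of [15]. The class is *universal Glivenko–Cantelli* if, for every distribution $Q$, the empirical distributions $\hat Q_m$ of an i.i.d. sample satisfy

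$$\sup_{\varphi\in\mathcal C}|\hat Q_m(\varphi=1)-Q(\varphi=1)|\to0\quad\text{almost surely}.$$

Classes of finite VC dimension have this property, and so does every class on a countable space.

**Theorem 6.** *Let $\mathcal S$ be any set of sequences without a shortlist, for example $\mathbf Y^\infty$. The following are equivalent.*

*(a) Some predictor is weakly consistent for every approximable task and every individual sequence in $\mathcal S$.*

*(b) Every predictor minimising empirical risk over $\mathcal C$ is strongly consistent for every process satisfying (1) with an approximable task.*

*(c) $\mathcal C$ is universal Glivenko–Cantelli.*

The proof is in Appendix C.

Under (2), as in the i.i.d. model, a consistent predictor exists for every class, whether or not uniform convergence holds. Once the labels are unrestricted, uniform convergence becomes necessary, even for predictors that use functions outside $\mathcal C$. Combining the theorem with the implication (c)$\Rightarrow$(b) of Theorem 1, whose proof works for every $\mathbf X$, gives the following.

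**Corollary 2.** *A predictor that is weakly consistent for all tasks approximable by $\mathcal C$ and all individual sequences in $\mathcal S$ exists if and only if $\mathcal S$ has a shortlist or $\mathcal C$ is universal Glivenko–Cantelli.*

# 5 Discussion

We have described what can replace the frequency assumption, in terms of the labels, of the distributions, and of the decision functions. The following examples clarify the form of these conditions.

One might hope for a single weakest assumption on the labels. There is none.

**Remark 1.** *Every set with a shortlist is contained in a strictly larger set with a shortlist.*

*Proof.* By Corollary 1 the set omits some sequence $\mathbf y$. Redefine the shortlist to be $\mathrm{Rec}(\mathbf y)$ on all prefixes of $\mathbf y$. Any other sequence has only finitely many of these prefixes. □

Next, the simpler criterion of Corollary 1(b) is specific to two labels.

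**Remark 2.** *For $K=3$ there is a set with a shortlist on which $\mathrm{Rec}$ cannot be identified in the limit.*

*Proof.* Take all infinite concatenations of the blocks $02$ and $201$. The labels 0 and 2 always recur, and each 1 is announced by the two labels that begin its block. Let $L=\{1\}$ when a 1 is announced and $L=\{0,2\}$ otherwise. This is a shortlist.

Suppose that $I$ identifies $\mathrm{Rec}$. Append blocks $02$ until $I$ outputs $\{0,2\}$, then append $201$, and repeat. On the resulting sequence $I$ is wrong infinitely often. □

Finally, Theorem 6 needs some restriction such as countability.

**Remark 3.** *There is a class that is not universal Glivenko–Cantelli whose approximable tasks can be learned on all label sequences.*

*Proof.* Take the indicators of all finite subsets of $[0,1]$. Uniform convergence fails for Lebesgue measure. In an approximable task $P_1$ is purely atomic, so it suffices to predict 1 exactly on the objects already seen with label 1. □

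We do not know a characterisation for uncountable classes, or for families of distributions that are not closed under mixing.

# Appendix A: proofs for Section 2

We use the partitions $\mathcal A_k$ and the function $k(N)$ of Section 3. Put

$$D_{a,N}:=\sum_{A\in\mathcal A_{k(N)}}|\hat P_{a,N}(A)-P_a(A)|.$$

**Lemma 1.** *Almost surely, for all large $N$, we have $|\hat P_{a,N}(A)-P_a(A)|\le N^{-1/3}$ for all $a$ and all $A\in\mathcal A_{k(N)}$. In particular, $D_{a,N}\to0$.*

*Proof.* By Hoeffding's inequality the bound fails for a given $N$ with probability at most $2KN^{1/10}e^{-2N^{1/3}}$, which is summable. □

The lower bounds use one random task. Let $W$ be the disjoint union of unit squares $S_{ab}$, one for each ordered pair of distinct labels. Let $\lambda$ be Lebesgue measure on $W$, and $\lambda_{ab}$ its restriction to $S_{ab}$. For each label $a$ put

$$f_a(t):=\sum_{j\ge0}\xi_{a,j}t^j,\qquad t\in[0,1],$$

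where the $\xi_{a,j}$ are independent and uniform on $[0,2^{-j-1}]$. Let $C_{ab}$ be the distribution of the point $(T,f_a(T))$ of $S_{ab}$, with $T$ uniform on $[0,1]$. Define

$$P^f_a:=c\sum_{b\ne a}(C_{ab}+\lambda_{ba}),\qquad c:=\frac1{2(K-1)}.$$

The square $S_{ab}$ is charged only by $P_a^f$, on a curve, and by $P_b^f$, uniformly. Hence $P^f$ is a task.

We need the following property.

(∗) *Given $f_a$, draw finitely many independent points, each from $P_a^f$ or from some $C_{ab}$. After averaging over $f_a$, their joint distribution has a Lebesgue density.*

To see this, condition on the mixture components used. The points from the components $\lambda_{ba}$ are uniform and independent of the rest. Suppose that $r$ points lie on curves. Their abscissas $t_1,\dots,t_r$ are independent and uniform, so they are almost surely distinct. Given the abscissas and $(\xi_{a,j})_{j\ge r}$, the ordinates are an affine image of $(\xi_{a,0},\dots,\xi_{a,r-1})$ with an invertible Vandermonde matrix. They therefore have a density.

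In the next lemma the predictor may use independent randomness, over which its error is averaged.

**Lemma 2.** *Suppose that a predictor on $W$ is, for each $\mathbf y\in\mathcal S$, weakly consistent for almost every task $P^f$. Then $\mathcal S$ has a shortlist.*

*Proof.* Let $e_a(s)$ be the expectation of $\mathrm{err}^a_s$, averaged also over $f$. Define

$$L(s):=\{a:e_a(s)<c/2\}.$$

Fix $\mathbf y\in\mathcal S$. By dominated convergence $e_{y_{n+1}}(\mathbf y_n)\to0$, so $y_{n+1}\in L(\mathbf y_n)$ for large $n$.

Let a label $a$ occur exactly $m<\infty$ times in $\mathbf y$, and put $U=(U^a_1,\dots,U^a_m)$. We must show that $a\notin L(\mathbf y_n)$ for large $n$. It suffices to fix $b\in\mathrm{Rec}(\mathbf y)$ and consider the times $n$, after the last occurrence of $a$, at which $y_{n+1}=b$.

For $x\in S_{ab}$, let $g_n(u,x)$ be the probability that $\Gamma_{\mathbf y_n}(x)=a$ when the objects with label $a$ are $u$. This probability is over the other objects, their curves, and the predictor's randomness. All of these are independent of $(f_a,U)$. Since $P^f_b\ge c\lambda_{ab}$,

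$$c\,\mathbf E\int g_n(U,x)\,d\lambda_{ab}(x)\le e_b(\mathbf y_n)\to0.$$

Thus $g_n\to0$ in measure with respect to $\nu\times\lambda_{ab}$, where $\nu$ is the averaged distribution of $U$.

Given $f_a$, let $V$ be a further independent point from $C_{ab}$. By (∗), the pair $(U,V)$ has a Lebesgue density. Dividing it by the marginal density of $U$ gives a density with respect to $\nu\times\lambda_{ab}$. Since $0\le g_n\le1$, it follows that $\mathbf E g_n(U,V)\to0$. Finally $P^f_a\ge cC_{ab}$, so

$$e_a(\mathbf y_n)\ge c\,\big(1-\mathbf E g_n(U,V)\big)\to c.$$

Hence $a\notin L(\mathbf y_n)$ eventually. □

*Proof of Theorem 1.* Clearly (b) implies (a). An uncountable Polish space is Borel isomorphic to $W$ [10, Theorem 15.6], so (a) implies (c) by Lemma 2.

Assume (c). On step $n$ let $L=L(Y_1\dots Y_n)$ and $m=\min_{a\in L}N_a(n)$. At the point $x$, output a label $a\in L$ that maximises $\hat P_{a,m}(A_{k(m)}(x))$. If $L$ is empty or $m=0$, output 0.

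Let $a\in L$. On a cell $A$ where the output is $b\ne a$, we have $\hat P_{a,m}(A)\le\hat P_{b,m}(A)$. The error on label $a$ is therefore at most

$$D_{a,m}+\sum_{b\ne a}\Big(D_{a,m}+D_{b,m}+\sum_{A\in\mathcal A_{k(m)}}\min\{P_a(A),P_b(A)\}\Big).\tag{4}$$

The innermost sum is at most $P_a(\mathbf X\setminus B)+P_b(B)$ for every union of cells $B$. Such unions approximate, in $(P_a+P_b)$-measure, a set separating $P_a$ from $P_b$. So this sum tends to zero as $m\to\infty$. By Lemma 1, (4) tends to zero almost surely.

If the label sequence is in $\mathcal S$, then eventually $L$ contains $Y_{n+1}$ and contains only labels that occur infinitely often. Hence $m\to\infty$ and $\mathrm{err}_n\to0$. □

*Proof of Corollary 1.* (a) Suppose that $L$ is a shortlist for $\mathbf Y^\infty$. For every word $s$ there is a $t$ with $1\notin L(s0^t)$. We can therefore build a sequence $0^{t_1}10^{t_2}1\dots$ in which every 1 is missing from the list that precedes it. This is a contradiction.

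(b) A map identifying $\mathrm{Rec}$ in the limit is a shortlist. Conversely, let $L$ be a shortlist. For a word $s$ ending in $b$, let $a$ be the other label. Put $I(s)=\{b\}$ if $a\notin L(sb^t)$ for all $t\ge0$, and $I(s)=\mathbf Y$ otherwise.

If $\mathbf y\in\mathcal S$ is eventually equal to $b$, then eventually $I(\mathbf y_n)=\{b\}$. If both labels recur, then for large $n$ the next change of label is on the list that precedes it, so $I(\mathbf y_n)=\mathbf Y$. □

To prove Theorem 2 we embed $W$ in an undominated family. The next lemma is a perfect set construction of the kind studied in [4].

**Lemma 3.** *Let $\mathcal P$ be saturated and not dominated. There are a Borel family $(Q_w)_{w\in W}$ in $\mathcal P$ and a Borel map $\psi:\mathbf X\to W$ such that $Q_w(\psi=w)=1$ for all $w$.*

*Proof.* Take a maximal collection of pairwise singular members of $\mathcal P$. Suppose it is countable, and let $\mu$ be a mixture of its members with positive weights. Some $Q\in\mathcal P$ charges a $\mu$-null set, and conditioning $Q$ on this set contradicts maximality. So the collection is uncountable.

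Write $\mathcal P=\phi(\Omega)$, with $\Omega$ a complete separable metric space and $\phi$ continuous. Choose an uncountable $T\subset\Omega$ such that the measures $\phi(t)$, $t\in T$, are pairwise singular. After removing countably many points we may assume that $T$ has no isolated points.

Put $O_\emptyset=\Omega$. For binary words $\sigma$ of length $j\ge1$ we construct open sets $O_\sigma\subset\Omega$ meeting $T$, and open sets $G_\sigma\subset\mathbf X$, such that:

- $O_\sigma$ has diameter at most $2^{-j}$, and its closure lies in the set of the parent word;
- the sets $G_\sigma$ with $|\sigma|=j$ are pairwise disjoint;
- $\phi(t)(G_\sigma)>1-2^{-j}$ for all $t\in O_\sigma$.

At level $j$, choose distinct points $t_\sigma\in T$ in the respective parent sets. The finitely many measures $\phi(t_\sigma)$ are pairwise singular, so they give mass greater than $1-2^{-j}$ to disjoint compact sets. Let the $G_\sigma$ be disjoint open neighbourhoods of these sets. The condition $Q(G_\sigma)>1-2^{-j}$ is open in the weak topology, so a small ball around $t_\sigma$ serves as $O_\sigma$.

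For $\omega\in\{0,1\}^\infty$, let $t_\omega$ be the unique point of $\bigcap_jO_{\omega_1\dots\omega_j}$. The measure $Q_\omega:=\phi(t_\omega)$ depends continuously on $\omega$. By the Borel–Cantelli lemma, $Q_\omega$-almost every $x$ lies in $G_{\omega_1\dots\omega_j}$ for all large $j$. For each $x$ at most one $\omega$ has this property. Let $\psi(x)$ be that sequence, or a fixed sequence if there is none. This map is Borel. Finally, identify $\{0,1\}^\infty$ with $W$ by a Borel isomorphism. □

*Proof of Theorem 2.* If $\mathcal P$ is discrete, predict the label with which the object has already been seen. The error on label $a$ is at most the mass of the atoms of $P_a$ not yet drawn. By (3), $\mathrm{err}_n\to0$ almost surely.

Let $\mathcal P$ be dominated and not discrete. The positive statements are Theorem 4. Atoms of members of $\mathcal P$ are atoms of the dominating measure, so some member is not purely atomic. Conditioning it gives a nonatomic $\nu\in\mathcal P$. Every distribution $Q$ with a density $g$ with respect to $\nu$ belongs to $\mathcal P$, since

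$$Q=\int_0^\infty\nu(\cdot\mid g>t)\,\nu(g>t)\,dt.$$

There is a Borel isomorphism of $\mathbf X$ onto $[0,K-1)$ taking $\nu$ to the uniform distribution [10, Theorem 17.41]. The negative statements now follow from Theorem 5.

Let $\mathcal P$ be undominated, and suppose that $\Gamma$ is weakly consistent for all its tasks on all individual sequences. With $Q_w$ from Lemma 3, the distributions $\int Q_w\,dP^f_a(w)$ belong to $\mathcal P$. They form a task, because $\psi$ maps them to the pairwise singular distributions $P^f_a$. Define a randomised predictor on $W$ that replaces each object $w$, including the test object, by an independent draw from $Q_w$ and then applies $\Gamma$. It is weakly consistent for every $P^f$ and every individual sequence. This contradicts Lemma 2 and Corollary 1(a). □

# Appendix B: proofs for Section 3

We start with an argument common to Theorems 3 and 5. It shows that a failure on slightly overlapping classes can be reproduced on disjoint ones.

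A *step distribution* on $[0,1)$ has a density that is constant on all dyadic intervals of some length. Pairs of step distributions are dense in $\mathcal D$. Indeed, one can approximate a separating set by a finite union of dyadic intervals, condition $P_1$ on this union and $P_0$ on its complement, and then average the densities over short dyadic intervals.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. A *criterion* is a functional

$$\Phi(Q_0,Q_1)=\lim_{n\to\mathcal U}\int\phi_n\,d(Q_0^r\times Q_1^r),$$

where the $\phi_n$ are measurable with values in $[0,1]$ and $r$ does not depend on $n$. Here $Q_0$ and $Q_1$ need not be singular. Except in the proof of Theorem 5(b), the sequence $\phi_n$ will be constant, so that $\Phi$ is an ordinary expectation.

**Lemma 4.** *Let $\mathcal F$ be a set of criteria and $\varepsilon>0$. Suppose that for every step pair $(P_0,P_1)\in\mathcal D$ and every $w\in(0,1)$ there are a step distribution $R$ and a criterion $\Phi\in\mathcal F$ with*

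$$\Phi\big((1-w)P_0+wR,\;P_1\big)<\varepsilon.\tag{5}$$

*Then $\{P\in\mathcal D:\inf_{\Phi\in\mathcal F}\Phi(P)<\varepsilon\}$ is open and dense.*

*Proof.* Each criterion is Lipschitz in total variation, so the set is open.

Take a step pair and $w=1/M$, where $M\ge2$ is an integer. Let $R$ and $\Phi$ satisfy (5), and put $Q_0=(1-w)P_0+wR$ and $Q_1=P_1$. Let $l$ be so large that the densities of $P_0,P_1,R$ are constant on dyadic intervals of length $2^{-l}$. Cut each such interval into $M$ equal parts and choose one part uniformly at random, independently for different intervals. Let $G$ be the union of the chosen parts, and set

$$P^G_0:=(1-w)P_0+wR(\cdot\mid G),\qquad P^G_1:=P_1(\cdot\mid G^c).$$

We always have $R(G)=P_1(G)=w$. Hence $P^G\in\mathcal D$, and each $P^G_a$ is within $w$ of $P_a$ in total variation.

On each interval, the density of $P^G_a$ depends only on the choice made in that interval, and its average over this choice is the density of $Q_a$. So the average density of $(P^G_0)^r\times(P^G_1)^r$ equals that of $Q_0^r\times Q_1^r$ wherever the $2r$ coordinates lie in different intervals. The remaining set has $Q_0^r\times Q_1^r$-probability $\delta_l$, which tends to zero as $l\to\infty$. The two distributions are thus within $\delta_l$ in total variation.

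Since $G$ takes finitely many values, averaging over $G$ commutes with the limit along $\mathcal U$. The average of $\Phi(P^G)$ is therefore at most $\Phi(Q_0,Q_1)+\delta_l$, which is less than $\varepsilon$ for large $l$. So $\Phi(P^G)<\varepsilon$ for some $G$. As $M$ was arbitrary, the set is dense. □

*Proof of Theorem 3.* For a word $s$, let $\Phi_s(Q_0,Q_1)$ be the probability that $\Gamma_s(X)=1$, where the tapes have distributions $Q_0,Q_1$ and $X$ is a fresh draw from $Q_1$. In both parts we verify (5) with $R=P_1$. Thus $Q_1=P_1$ and $Q_0=(1-w)P_0+wP_1$.

(a) Some label has lower limiting frequency zero. Lemma 4 holds with the labels exchanged, and the argument below does not depend on how ties are broken, so we may assume that this label is 1. Its frequency does not increase between its occurrences. Hence there are times $n_i\to\infty$ with $y_{n_i+1}=1$ and $N_1(n_i)/n_i\to0$. We show that $\Phi_{\mathbf y_n}(Q_0,Q_1)\to0$ along these times.

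*Nearest neighbour predictor.* Generate each object with label 0 by tossing a coin which selects $P_1$ with probability $w$. Given the tosses, the sample contains some number $J$ of i.i.d. draws from $P_1$, including all $N_1(n)$ objects with label 1. By symmetry, the nearest of these $J$ objects has label 1 with probability $N_1(n)/J$. This event is necessary for the output 1, and $J\ge wn/2$ with probability tending to one.

*Partitioning predictor.* Let $q$ be the $P_1$-measure of the cell of $X$. For $n$ i.i.d. objects from $P_1$ the count in this cell is binomial with parameters $n,q$. The assumption on the partitions therefore implies that $nq\to\infty$ in probability. Given $X$, the number of zeros in the cell stochastically dominates a binomial variable with parameters $N_0(n),wq$. By Chebyshev's inequality it exceeds $wnq/2$ with probability tending to one. By Markov's inequality, the number of ones reaches $wnq/2$ with probability at most $2N_1(n)/(wn)$, which tends to zero.

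Now apply Lemma 4 to $\mathcal F=\{\Phi_{\mathbf y_{n_i}}:i\ge j\}$ and $\varepsilon=1/j$, for every $j$.

(b) Let the labels be i.i.d. with $\mathbf P(Y=1)=p:=w/3$, and let the class distributions be $Q_0,Q_1$. Then $(1-p)Q_0-pQ_1\ge pQ_1$. So the constant 0 is a Bayes rule, and a rule $\varphi$ has excess error at least $pQ_1(\varphi=1)$. Bayes consistency gives $\mathbf E\,\Phi_{Y_1\dots Y_n}(Q_0,Q_1)\to0$.

The labels begin with any given word $s$ with positive probability. Hence (5) holds for the set of criteria $\Phi_{s'}$ with $s'$ extending $s$, and for every $\varepsilon$. By Lemma 4, for a generic $P$, every word $s$ has extensions $s'$ with $\Phi_{s'}(P)$ arbitrarily small. Build $\mathbf y$ in stages. At stage $j$, extend the current word to $s'$ with $\Phi_{s'}(P)<1/j$, and append $10$. □

*Proof of Theorem 4.* Fix $a\ne b$. We first show that

$$\max_{1\le m\le N}\tau^{ab}_{m,N}\to0\quad\text{almost surely as }N\to\infty.\tag{6}$$

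By Lemma 1, for all large $N$ the histogram $h_{b,N}$ is bounded above by the deterministic function

$$\bar h_N(x):=\frac{P_b(A_{k(N)}(x))+N^{-1/3}}{\mu(A_{k(N)}(x))},$$

again with value 0 on null cells. By martingale convergence, $P_b(A_k(x))/\mu(A_k(x))$ tends $\mu$-almost everywhere to the density of $P_b$. This density vanishes $P_a$-almost everywhere. Also

$$\mu\{x:\mu(A_k(x))<k^{-3}\}\le k^{-2},$$

so for $\mu$-almost every $x$ we eventually have $\mu(A_{k(N)}(x))\ge N^{-3/10}$. It follows that $H_M:=\sup_{N\ge M}\bar h_N$ decreases to zero $P_a$-almost everywhere.

Fix a rational $t>0$, and choose $M_0$ with $P_a(H_{M_0}>t)<t$. By the law of large numbers, there is almost surely an $m_0$ such that $\hat P_{a,m}(H_{M_0}>t)\le t$ for all $m\ge m_0$. There is also almost surely an $M\ge M_0$ such that $H_M(U^a_i)\le t$ for all $i<m_0$. Then $\hat P_{a,m}(H_M>t)\le t$ for every $m\ge1$. This proves (6).

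Next we bound the probabilities of losing a contest. Write $\tau=\tau^{ab}_{m,N}$. Null cells of $\mu$ are $P_b$-null, and every other cell on which $h_{b,N}\le\tau$ satisfies $\hat P_{b,N}(A)\le\tau\mu(A)$. Hence

$$P_b(b\text{ loses})\le\tau+D_{b,N}.\tag{7}$$

By the definition of $\tau$,

$$P_a(a\text{ loses})\le\tau+F^{ab}_{m,N},\qquad F^{ab}_{m,N}:=\sup_t\big|\hat P_{a,m}(h_{b,N}>t)-P_a(h_{b,N}>t)\big|.\tag{8}$$

For fixed $m$ and $N$, the function $h_{b,N}$ is independent of the tape of $a$. The Dvoretzky–Kiefer–Wolfowitz inequality [11] gives

$$\mathbf P(F^{ab}_{m,N}>\varepsilon)\le2e^{-2m\varepsilon^2}.\tag{9}$$

A mistake requires the true label to lose a contest. By (3), the larger count in each of its contests tends to infinity, and for large $n$ it beats every label that has not yet occurred. So (6), (7), (8) and Lemma 1 give, for any process satisfying (1),

$$\mathrm{err}_n\le o(1)+\sum_{b\ne a:\;N_b(n)\ge N_a(n)}F^{ab}_{N_a(n),N_b(n)},\qquad a=Y_{n+1},\tag{10}$$

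where the first term tends to zero almost surely.

For an individual sequence the indices in (10) are deterministic, and each triple $(a,b,N_a(n))$ appears at most once. By (9) and the Borel–Cantelli lemma, the sum tends to zero almost surely.

For $K=2$ and an arbitrary process, $N_b(n)=n-N_a(n)$. A union bound over $a$ and the value of $N_a(n)$ shows that the sum exceeds $\varepsilon$ with probability at most

$$\mathbf P\big(N_{Y_{n+1}}(n)<M\big)+4\sum_{m\ge M}e^{-2m\varepsilon^2}.$$

Let $n\to\infty$, using (3), and then let $M\to\infty$. Thus $\mathrm{err}_n\to0$ in probability, and so in expectation. □

*Proof of Theorem 5.* Let $B$ be a finite union of dyadic intervals in $[0,1)$, and let $s$ be a word with $m\ge1$ ones. Define

$$\gamma_B(s):=\mathbf 1\{U^1_1,\dots,U^1_m\notin B\}\cdot P_1\{x\in B:\Gamma_s(x)=1\}.$$

Its expectation, as a function of the distributions of the labels 0 and 1, is a criterion. Whenever $B$ contains none of $U^1_1,\dots,U^1_m$,

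$$1-\mathrm{err}^1_s\le P_1(B^c)+\gamma_B(s).\tag{11}$$

To verify (5), take a step pair $(P_0,P_1)\in\mathcal D$ and $w\in(0,1)$. If $P_1(B)$ is 0 or 1, then $\gamma_B=0$ almost surely and any $R$ will do. Otherwise take $R=P_1(\cdot\mid B)$ and $Q_0=(1-w)P_0+wR$. The pair

$$\tilde P:=\big(Q_0,\;P_1(\cdot\mid B^c)\big)$$

belongs to $\mathcal D$. Let $\tilde e(s)$ be the expectation of $\mathrm{err}^0_s$ for this task. Conditionally on avoiding $B$, independent draws from $P_1$ are independent draws from $P_1(\cdot\mid B^c)$. Moreover, $P_1(\cdot\cap B)\le R\le w^{-1}Q_0$. Therefore

$$\mathbf E_{(Q_0,P_1)}\gamma_B(s)\le w^{-1}\tilde e(s).\tag{12}$$

*Two labels.* Consistency for $\tilde P$ on the sequence $s0^\infty$ gives $\tilde e(s0^t)\to0$. By (12), Lemma 4 applies to the criteria $\mathbf E\gamma_B(s0^t)$, $t\ge1$, with any $\varepsilon$. There are countably many pairs $(s,B)$, so a generic $P$ satisfies $\inf_{t\ge1}\mathbf E\gamma_B(s0^t)=0$ for all of them. Fix such a $P$. Almost surely, $\inf_{t\ge1}\gamma_B(s0^t)=0$ for all $(s,B)$ simultaneously.

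Since $P_1$ is nonatomic, every finite set is avoided by sets $B$ with $P_1(B^c)$ arbitrarily small. By (11), almost surely

$$\sup_{t\ge1}\mathrm{err}^1_{s0^t}=1\quad\text{for every word }s\text{ containing a }1.$$

Start the process with the label 1. After the $j$-th one, when the current word is $s$, emit zeros up to the first $t\ge1$ with $\mathrm{err}^1_{s0^t}>1-2^{-j}$, and then emit 1. Each label is a measurable function of the past examples, so (1) holds. All waiting times are almost surely finite, which proves (a). The $(j+1)$-st object with label 1 is classified correctly with probability at most $2^{-j}$. By the Borel–Cantelli lemma, only finitely many are classified correctly.

*Three or more labels.* Fix $s$, $B$, $\varepsilon$, and $\tilde P$ as above. There is a word $v$ over $\{0,2\}$ such that

$$\tilde e(sv2^u)\le w\varepsilon/2\quad\text{for all }u\ge0.$$

Otherwise we could build an individual sequence $s2^{u_1}02^{u_2}0\dots$ on which each displayed zero is misclassified with probability greater than $w\varepsilon/2$. This would contradict consistency for $\tilde P$.

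For words $v$ over $\{0,2\}$ put

$$\Phi_{s,B,v}:=\lim_{n\to\mathcal U}\mathbf E\,\gamma_B\big(sv2^{\,n-|sv|}\big).$$

This is a criterion, since the tapes of the labels $a\ge2$ can be integrated out and the number of other draws does not depend on $n$. By (12) and Lemma 4, a generic $P$ satisfies $\inf_v\Phi_{s,B,v}(P)=0$ for all $(s,B)$. Fix such a $P$.

We define the process in stages, starting with the word $1$. At the start of stage $j$ the current word has a deterministic length and contains exactly $j$ ones.

Choose $l$ so that any $j$ dyadic intervals of length $2^{-l}$ have total $P_1$-measure at most $2^{-j}$. Consider all pairs $(s,B)$ in which $s$ is a possible current word and $B$ is a union of such intervals. Their number $M$ is finite. For each pair choose $v=v(s,B)$ with $\Phi_{s,B,v}(P)<2^{-j}/M$. A finite intersection of sets in $\mathcal U$ is infinite. Hence there is one deterministic $n$, greater than all the lengths $|sv|$, such that

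$$\mathbf E\,\gamma_B\big(sv2^{\,n-|sv|}\big)<2^{-j}/M\quad\text{for all }M\text{ pairs}.\tag{13}$$

The process takes the actual current word $s$ and the union $B$ of the intervals that contain none of $U^1_1,\dots,U^1_j$. It emits $v(s,B)$, then twos up to time $n$, and then the label 1. It ends the stage with one copy of each of the other labels.

Each label is a function of the past examples, so (1) holds. Apply (11), and bound the term $\gamma_B$ of the actual pair by the sum over all $M$ pairs. By (13), the prediction on step $n+1$ is correct with probability at most $2^{-j}+2^{-j}$. This proves (b). The Borel–Cantelli lemma again shows that only finitely many objects with label 1 are classified correctly. □

# Appendix C: proofs for Section 4

*Proof of Theorem 6.* Clearly (b) implies (a).

Assume (c), and take an approximable task. Choose $\varphi_j\in\mathcal C$ with $P_0(\varphi_j=1)+P_1(\varphi_j=0)\le2^{-j}$. Almost surely, each entry of each tape is misclassified by only finitely many $\varphi_j$. So on every step some function in $\mathcal C$ makes no training errors, and the same is true of every empirical risk minimiser. With $a=Y_{n+1}$, this gives

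$$\mathrm{err}_n\le\sup_{\varphi\in\mathcal C}\big|P_a(\varphi\ne a)-\hat P_{a,N_a(n)}(\varphi\ne a)\big|.$$

The right-hand side tends to zero almost surely by (c) and (3). This proves (b).

Finally, assume (a) and suppose that (c) fails. We use the following case of [18, Theorem 1.3]: if a countable class of Borel $\{0,1\}$-valued functions on a Polish space is not universal Glivenko–Cantelli, then it contains a sequence $(\varphi_j)$ for which the map

$$\Psi:\mathbf X\to\{0,1\}^\infty,\qquad\Psi(x)=(\varphi_1(x),\varphi_2(x),\dots),$$

is onto. By the Jankov–von Neumann theorem [10, Theorem 18.1], $\Psi$ has a universally measurable right inverse $\rho$.

Let $B_1,B_2,\dots$ enumerate a countable algebra generating the Borel sets of the space $W$ of Appendix A. The map $w\mapsto\rho\big((\mathbf 1_{B_j}(w))_j\big)$ is Lebesgue measurable, so it agrees almost everywhere with a Borel map $T:W\to\mathbf X$. Outside one Lebesgue-null set,

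$$\varphi_j(T(w))=\mathbf 1_{B_j}(w)\quad\text{for all }j.$$

By (∗), for almost every $f$ this exceptional set is null for both $P^f_0$ and $P^f_1$. For such $f$, the images $P'_a$ of $P^f_a$ under $T$ satisfy

$$\inf_j\big[P'_0(\varphi_j=1)+P'_1(\varphi_j=0)\big]=\inf_j\big[P^f_0(B_j)+P^f_1(W\setminus B_j)\big]=0.$$

They are therefore mutually singular and form an approximable task.

Apply $T$ to all objects and then use the predictor from (a). The resulting predictor on $W$ is weakly consistent on every sequence in $\mathcal S$ for almost every $P^f$. By Lemma 2, $\mathcal S$ has a shortlist, contrary to assumption. □
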